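\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\title{The classical limit of the Hahn quantum variational calculus\\
across the Lavrentiev gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider convex coercive Lagrangians that are polynomial in the derivative,
have $C^\infty$ coefficients, and may depend on the end-points. We prove that
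every function of finite energy is a limit in energy of piecewise algebraic
functions, even when it is not such a limit of Lipschitz functions. We deduce
that quantum minima converge to the absolute minimum of the classical problem,
provided the lattice contains certain critical times. This proviso cannot be
dropped, but a two-sided form of the Hahn functional does not need it.

\medskip\noindent
\textbf{Keywords:} Hahn's difference operator; calculus of variations;
Lavrentiev phenomenon; $\Gamma$-convergence; resolution of singularities;
transversality conditions.

\noindent\textbf{AMS Subject Classification:} 39A13, 49J05, 49J45, 49M25.
\end{abstract}

\section{Introduction}

The simplest problem of the calculus of variations asks for a function $y$ that
makes
\[
\int_a^b L(t,y(t),y'(t))\,dt
\]
as small as possible. If $L$ is convex and superlinear in $y'$, Tonelli's
theorem provides an absolutely continuous minimizer. This minimizer may have
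infinite slope. Lavrentiev \cite{Lav} discovered that the minimum may even be
strictly smaller than the infimum over Lipschitz functions, and Mani\`a
\cite{Man} and Ball and Mizel \cite{BM} found polynomial Lagrangians with such
a gap. When it is present, the standard finite element method converges to the
wrong value \cite{BK}.

The quantum variational calculus of Malinowska and Torres \cite{MT} replaces
$y'$ by Hahn's difference quotient \cite{Hahn}
\[
D_{q,\omega}[y](t)=\frac{y(qt+\omega)-y(t)}{(q-1)t+\omega},
\]
and the integral by a sum over a lattice that accumulates at
$\omega_0=\omega/(1-q)$. With an economic problem in view (cf.\ \cite{CTZ}),
Malinowska and Martins \cite{MM} studied the functional
\begin{equation}\label{hahn}
\int_a^b L\bigl(t,y(qt+\omega),D_{q,\omega}[y](t),y(a),y(b)\bigr)\,d_{q,\omega}t
\end{equation}
and obtained its Euler--Lagrange equation and transversality conditions. Two
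expectations run through their paper. One is that the quantum calculus is
suited to nondifferentiable trajectories. The other is that the classical
theory returns as $(q,\omega)\to(1,0)$, under conditions that are left
unspecified. The Lavrentiev gap tests both at once. A function on a lattice is
a polygon, so one may suspect that \eqref{hahn} misses singular minimizers,
as finite elements do. The value of a model would then depend on the kind of
time in which it is written.

We study this question for all convex coercive Lagrangians of the form
$\sum_j f_j(t,y)(y')^j$ with $f_j\in C^\infty$, and for a wider class that
contains the double phase integrands with smooth weight. There is no
restriction on the degree or on the zero sets of the coefficients. Call $t$ a
\emph{critical time} of a trajectory $u$ if the tangent cone of some
coefficient at $(t,u(t))$ contains the vertical direction. There are at most
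countably many such times, and finitely many for analytic coefficients. Our
results are the following.
\begin{enumerate}
\item Every function of finite energy can be approximated, uniformly and in
energy, by functions made of finitely many segments and algebraic arcs
$\sum_k c_k|t-c|^{k/N}$, where $c$ is a critical time. Thus there is never a gap
between semialgebraic and absolutely continuous functions. For each finite $k$
this is false for coefficients of class $C^k$.
\item The minima of \eqref{hahn} converge to Tonelli's minimum, and the
minimizers subconverge to Tonelli minimizers, if the lattice contains the
critical times of one minimizer. This holds automatically for singularities at
$a$, $\omega_0$ and $b$. Without the hypothesis the quantum minima may have no
limit, even when $L$ is a polynomial.
\item If $L$ is evaluated at the cheaper end of each cell, convergence holds
with no hypothesis on the critical times and no parameter to adjust.
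\end{enumerate}

Earlier approximation theorems give conditions under which there is no gap,
such as autonomy \cite{ASC} or a balance between the growth of $L$ and its
dependence on $t$ \cite{BBCLM}. The first result applies also when the gap is
present. The closest structural result that we know is that of Clarke and
Vinter \cite{CV}: minimizers of regular polynomial Lagrangians have at most
countably many singular points. Convergence of finite differences to smooth
minimizers is treated in \cite{Soga}. Methods that cross the gap for
Lagrangians depending on $y$ rely on decoupling, truncation or penalization,
with a parameter to be coupled to the mesh \cite{BK,Li,CO,FS};
$\Gamma$-convergence of the method of \cite{FS} is proved in \cite{FSi} for the
examples of Mani\`a and Foss. Balci, Ortner and Storn \cite{BOS} need no such
parameter. Their integrands are multidimensional, but contain the unknown
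function only through a linear term. The idea of placing a quadrature point
where the integrand is small occurs in their work.

Section~\ref{sec:pre} fixes the notation and recalls three classical tools.
In Section~\ref{sec:main} we study the critical times and then prove the
approximation theorem (Theorem~\ref{thm:dense}), the classical limit
(Theorem~\ref{thm:limit}) and its two-sided version (Theorem~\ref{thm:two}).
Section~\ref{sec:ex} contains the counterexamples mentioned above, and a problem
whose minimizers pass to the limit while its transversality condition does not.
Open questions are collected in Section~\ref{sec:con}.

\section{Preliminaries}\label{sec:pre}

Let $\sigma:[a,b]\to[a,b]$ be continuous and strictly increasing, with a single
fixed point $\omega_0$. Its \emph{lattice} is
\[
\T=\{\sigma^k(a):k\ge0\}\cup\{\sigma^k(b):k\ge0\}\cup\{\omega_0\}.
\]
For $t\in\T\setminus\{\omega_0\}$, the open interval between $t$ and $\sigma(t)$
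is called a \emph{cell}, and
\[
h(t)=|\sigma(t)-t|,\qquad Dy(t)=\frac{y(\sigma(t))-y(t)}{\sigma(t)-t}.
\]
The cells form a partition of $[a,b]\setminus\T$. Sums over $\T$ omit
$\omega_0$. A \emph{lattice function} is a function on $\T$ that is continuous
at $\omega_0$; we extend it affinely to each cell.

The main case is $\sigma(t)=qt+\omega$ with $q\in\,]0,1[$ and
$\omega_0=\omega/(1-q)\in[a,b]$. Then $D=D_{q,\omega}$, and the
Jackson--N\"orlund integral is
\[
\int_a^b F(t)\,d_{q,\omega}t=\sum_{t\in\T}h(t)F(t).
\]
(For $\omega_0\notin[a,b]$ this integral has, in general, weights of both signs,
and we do not consider it.) Other maps $\sigma$ give the general quantum
calculus of \cite{HSSA}.

\begin{definition}
A sequence of lattices is \emph{fine} if $h(t)\to0$ and $h(\sigma(t))/h(t)\to1$,
uniformly over the lattice points $t\ne\omega_0$.
\end{definition}

\begin{remark}\label{rem:fine}
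Every sequence of Hahn lattices with $q\to1$ is fine. Moreover, given a
countable subset of $[a,b]$, there is a fine sequence that eventually contains
each of its points. Indeed, for $a=c_0<\dots<c_k<b$ and small $\delta$, divide
each $[c_{i-1},c_i]$ into equal steps of length $\delta(1+o(1))$, and continue
from $c_k$ by a geometric progression with first step $\delta$ and limit $b$.
\end{remark}

The \emph{order} of a smooth function at a point is the least order of a
derivative that does not vanish there. If there is none, the order is infinite
and the function is \emph{flat} at the point. We write $A\asymp A'$ if
$cA'\le A\le CA'$, where $c$ and $C$ are positive constants.

\begin{theorem}[Lower semicontinuity \cite{Ioffe}]\label{thm:lsc}
Let $X\subset\R^d$ be closed, and let $F:X\times\R\to\R$ be continuous, bounded
below and convex in its last variable. If measurable maps $x_n:[a,b]\to X$
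converge uniformly to $x$, and $v_n\to v$ weakly in $L^1$, then
$\int_a^bF(x,v)\,dt\le\liminf\int_a^bF(x_n,v_n)\,dt$.
\end{theorem}

\begin{lemma}[Cousin; see \cite{Gor}]\label{lem:cousin}
Let $\delta$ be any positive function on a compact interval $I$. Then $I$ can
be divided into finitely many intervals, each of which has an end-point $t$,
called its tag, such that its length is less than $\delta(t)$.
\end{lemma}

\begin{theorem}[Resolution of singularities \cite{Hir,BiM}]\label{thm:res}
Let $\Pi$ be a nonzero real polynomial on $\R^2$. There are a real-analytic
surface $\mathcal M$ and a proper surjective analytic map
$\pi:\mathcal M\to\R^2$ such that every point of $\mathcal M$ is the centre of
analytic coordinates in which $\Pi\circ\pi$ is a monomial times a nonvanishing
analytic function.
\end{theorem}

By unique factorization, each factor of $\Pi$ has the same form in these
coordinates.

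\section{Main results}\label{sec:main}

Let $B\subset\R^2$ be closed and nonempty. A function $y$ is \emph{admissible}
if $e=(y(a),y(b))\in B$, so that each end-point may be fixed or free. We compare
the classical problem
\begin{equation}\label{P}
\cL[y]=\int_a^bL(t,y(t),y'(t),e)\,dt\longrightarrow\min
\end{equation}
over admissible absolutely continuous functions with the quantum problem
\begin{equation}\label{PT}
\cL_\T[y]=\sum_{t\in\T}h(t)\,L\bigl(t,y(\sigma(t)),Dy(t),e\bigr)
\longrightarrow\min
\end{equation}
over admissible lattice functions. On a Hahn lattice, $\cL_\T$ is the functional
\eqref{hahn}. The Lagrangian $L(t,y,v,e)$ is continuous and satisfies two
hypotheses.
\begin{enumerate}
\item[(H1)] $L$ is convex in $v$, and for some $p>1$ we have
$L\ge c\,(|v|^p+\min\{|e_1|,|e_2|\})-C$ whenever $e\in B$.
\item[(H2)] For each $e\in B$ there is a function
\[
\Phi(t,y,v)=\sum_{j=0}^m|f_j(t,y)|^{r_j}|v|^{p_j},\qquad
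f_j\in C^\infty(\R^2),\quad r_j>0,\quad p_j\ge1,
\]
with $f_0=1$ and $p_0=p$, such that $1+|L|\asymp1+\Phi$ as long as $y$ stays in
a bounded set.
\end{enumerate}
If one end-point is fixed, the term $\min\{|e_1|,|e_2|\}$ is bounded and plays
no role.

\begin{proposition}\label{prop:poly}
Let $L$ satisfy (H1) and be, for each $e$, a polynomial in $v$ with $C^\infty$
coefficients. Then (H2) holds, with $f_j$ the coefficient of $v^j$, $r_j=1$ and
$p_j=j$ for $j\ge1$.
\end{proposition}

\begin{proof}
The bound $|L|\le C(1+\Phi)$ is clear. All norms on polynomials in $s$ of
bounded degree are equivalent, so
\[
\sum_{j\ge1}|f_j||v|^j\le C\max_{0\le s\le1}|L(t,y,sv,e)|.
\]
Since $L$ is bounded below and convex in $v$, the right side is at most
$C(1+|L(t,y,v,e)|)$ for bounded $y$. The same bound holds for $|v|^p$ by (H1).
\end{proof}

In the next two subsections we fix an admissible $u$ with $\cL[u]<\infty$. We
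freeze $e=(u(a),u(b))$, choose $\Phi$ as in (H2), and write
\[
\cL(w;I)=\int_IL(t,w,w',e)\,dt,\qquad
E(w;I)=\int_I\bigl(1+\Phi(t,w,w')\bigr)\,dt.
\]
Both $|I|$ and the oscillation of $w$ on an interval $I$ are at most $E(w;I)$.
By (H2), $E(u;[a,b])<\infty$. In particular $u'\in L^p$, and so
\begin{equation}\label{holder}
|u(t)-u(s)|\le C|t-s|^\kappa,\qquad\kappa=1-1/p.
\end{equation}

\subsection{Critical times}

\begin{definition}
We say that $t\in[a,b]$ is a \emph{critical time} of $u$ if some $f_j$ has
finite order $k$ at $(t,u(t))$ and $\partial_y^kf_j(t,u(t))=0$.
\end{definition}

A coefficient that is nonzero at the point, or flat there, does not make $t$
critical. For $k=1$ the condition says that the curve $f_j=0$ has a vertical
tangent. Below, a set is \emph{discrete} if each of its points is isolated in
it.

\begin{lemma}\label{lem:crit}
The critical times that correspond to given $j$ and $k$ lie in a finite union of
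discrete sets. Hence $u$ has at most countably many critical times. If the $f_j$
are real analytic, it has finitely many. If they are polynomials, all critical
times lie in a finite set that depends only on $\Phi$.
\end{lemma}

\begin{proof}
For a smooth function $g$ put $Z(g)=\{g=\partial_yg=0,\ \partial_tg\ne0\}$. At
a critical time, let $i$ be the least index with
$\partial_t^i\partial_y^{k-i}f_j\ne0$. Then $i\ge1$, and $(t,u(t))\in Z(g)$ for
$g=\partial_t^{i-1}\partial_y^{k-i}f_j$. It is therefore enough to show that
$\{t:(t,u(t))\in Z(g)\}$ is discrete.

Suppose that $(t_n,y_n)\to(t_0,y_0)$ with $t_n\ne t_0$, all these points lying
in $Z(g)$ and on the graph of $u$. Near the limit, the zero set of $g$ is a
smooth curve $t=\theta(y)$. We have $y_n\ne y_0$ and $\theta'(y_n)=0$, so
$\theta'$ is flat at $y_0$. Thus $|t_n-t_0|=O(|y_n-y_0|^M)$ for every $M$, which
contradicts \eqref{holder}.

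If $g$ is analytic, then $\theta'$ has isolated zeros or vanishes identically,
so $t$ is locally constant on $Z(g)$. The intersection of $Z(g)$ with a compact
rectangle is a bounded semianalytic set and has finitely many components
\cite{BiM}. An analytic $f_j\not\equiv0$ has bounded order on the rectangle, so
only finitely many $g$ occur. For polynomials the argument applies in the whole
plane, because $Z(g)$ is semialgebraic.
\end{proof}

Denote by $\ell_I$ the affine function that agrees with $u$ at both ends of $I$.

\begin{lemma}\label{lem:chord}
If $t_0$ is not a critical time, there is a constant $C(t_0)$ such that
\[
E(\ell_I;I)\le C(t_0)\,E(u;I)
\]
for every sufficiently short interval $I$ that has $t_0$ as an end-point.
\end{lemma}

\begin{proof}
We may assume that $(t_0,u(t_0))=(0,0)$ and $I=[0,h]$. Put $Y=|u(h)|$, and let
$k_j$ be the order of $f_j$ at the origin. As $t_0$ is not critical, there is
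$A\ge1$ such that, whenever $k_j<\infty$, we have $|f_j|\asymp|y|^{k_j}$ near
the origin in the sector $A|t|\le|y|$. If $Y\le2Ah$, then
$E(\ell_I;I)\le Ch\le CE(u;I)$.

Let $Y>2Ah$. On some subinterval of $I$ the function $|u|$ passes from $Y/2$ to
$Y$ and stays between these values. There the graph lies in the sector, and
Jensen's inequality gives
\[
E(u;I)\ge c\,Y^{k_jr_j+p_j}h^{1-p_j}\qquad\text{if }k_j<\infty.
\]
Along the chord $|f_j|\le CY^{k_j}$, so the $j$th term of $E(\ell_I;I)$ is at
most a constant times the same expression. If $f_j$ is flat, then by
\eqref{holder} it is $O(h^M)$ along the chord for every $M$, and the $j$th term
is $O(h)$.
\end{proof}

\subsection{Approximation in energy}

\begin{definition}
A continuous function on a compact interval is a \emph{Puiseux polygon} if the
interval can be divided into finitely many pieces, on each of which the function
is either affine or a finite sum $\sum_{k\ge0}c_k|t-t_0|^{k/N}$. Here $N$ is a
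positive integer and $t_0$ is an end-point of the piece, called a \emph{branch
point}.
\end{definition}

\begin{lemma}\label{lem:power}
Put $d=|t-t_0|$. Suppose that, on a one-sided neighbourhood $I$ of $t_0$, the
function $w$ is a convergent power series in $d^{1/N}$ and $E(w;I)<\infty$. Then
there are $\alpha\in\,]0,1]$ and $\beta_j\ge0$ such that, near $t_0$,
\begin{equation}\label{power}
|w'|\le Cd^{\alpha-1},\qquad|f_j(t,w(t))|^{r_j}\le Cd^{\beta_j},\qquad
\beta_j+p_j(\alpha-1)>-1.
\end{equation}
\end{lemma}

\begin{proof}
If $w'$ is bounded, take $\alpha=1$ and $\beta_j=0$. Otherwise
$|w'|\asymp d^{\alpha-1}$ with $0<\alpha<1$. Now $f_j(t,w(t))$ is a smooth
function of $d^{1/N}$. If it is flat at zero, $\beta_j$ may be taken as large as
we please. If not, then $|f_j(t,w(t))|^{r_j}\asymp d^{\beta_j}$ for some
$\beta_j\ge0$, and the last inequality follows from $E(w;I)<\infty$.
\end{proof}

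At a critical time the chords may be very expensive. The next lemma provides a
substitute, although nothing is known about the asymptotic behaviour of $u$.

\begin{lemma}\label{lem:arc}
Let $t_0\in[a,b[$ and $\eps>0$. There are an interval $I=[t_0,t_1]\subset[a,b]$,
$t_1>t_0$, and a Puiseux polygon $w$ on $I$ that agrees with $u$ at both ends,
has no branch point other than $t_0$, and satisfies $E(w;I)<\eps$. The same
holds to the left of each $t_0\in\,]a,b]$.
\end{lemma}

\begin{proof}
Assume that $(t_0,u(t_0))=(0,0)$. For $t>0$ define
\[
G(t,y)=t\,\Phi(t,y,y/t)=\sum_j|f_j(t,y)|^{r_j}|y|^{p_j}t^{1-p_j}.
\]

\emph{Step 1. There are points $P_n\to0$ on the graph of $u$, with $t>0$, such
that $G(P_n)\to0$.}
Otherwise $G(t,u(t))\ge\delta>0$ on some interval $]0,h]$, and in particular
$u\ne0$ there. Put $\rho=tu'/u$. By \eqref{holder},
\[
\int_s^h\rho\,\frac{dt}t=\log\frac{|u(h)|}{|u(s)|}\ge\kappa\log\frac1s-C.
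\]
Hence the set $A=\{t\in\,]0,h]:\rho\ge\kappa/2\}$ satisfies
$\int_A\rho\,dt/t=\infty$. On $A$ we have $\rho^{p_j}\ge c\rho$, and so
$\Phi(t,u,u')\ge c\rho\,G(t,u)/t\ge c\delta\rho/t$. This contradicts the
finiteness of the energy.

\emph{Step 2. Reduction to polynomials.}
Choose an integer $M$ with $\kappa Mr_j\ge p_j$ for all $j$. Let $T_j$ be the
Taylor polynomial of $f_j$ of degree $M$ at the origin, and let $\widetilde G$
be $G$ with $T_j$ in place of $f_j$. In the region
$R=\{0<t\le1,\ |y|\le t^\kappa\}$ we have $|f_j-T_j|\le Ct^{\kappa M}$, whence
\begin{equation}\label{GG}
G\le C(\widetilde G+t),\qquad\widetilde G\le C(G+t)\qquad\text{in }R.
\end{equation}
The term $j=0$ shows that a point with $0<t\le1$ lies in $R$ as soon as $G\le1$
or $\widetilde G\le1$. Thus $\widetilde G(P_n)\to0$.

Discard the $T_j$ that vanish identically, and let $\Pi=t\,y\prod_jT_j$. The
zero set of $\Pi$ is nowhere dense. We can therefore choose $Q_n$ to the left of
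$P_n$, in the half-plane $t>0$, so that $\Pi(Q_n)\ne0$, the segment $Q_nP_n$ has
slope in $[-1,1]$, and $\widetilde G(Q_n)\to0$. The energy of these segments
tends to zero.

\emph{Step 3. An analytic arc from the origin to $Q_n$.}
Apply Theorem~\ref{thm:res} to $\Pi$. Along a subsequence, preimages $x^n$ of
$Q_n$ converge to a point of $\pi^{-1}(0)$. Let $(x_1,x_2)$ be the coordinates
centred at that point, and let $\Lambda\subset\{1,2\}$ index the variables that
occur in the monomial of $\Pi\circ\pi$. Then $x_i^n\ne0$ for $i\in\Lambda$.
Write $|x|^\nu=\prod_{i\in\Lambda}|x_i|^{\nu_i}$. Each of $t$, $y$, $T_j$ is a
monomial in these variables times a nonvanishing function. Therefore, where
$t>0$ and $\Pi\ne0$,
\[
t\asymp|x|^\mu,\qquad\widetilde G\asymp\sum_j|x|^{\nu_j},
\]
with $\nu_j\in\R^\Lambda$ and with $\mu$ a nonzero vector of nonnegative
integers.

Since $\widetilde G(Q_n)\to0$, the vector $\xi=(-\log|x_i^n|)_{i\in\Lambda}$
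has, for large $n$, positive entries and satisfies $\nu_j\cdot\xi>0$ for all
$j$. These conditions define an open cone. It is nonempty, so it contains an
integer vector $k$, which we fix independently of $n$. Put
$\eta=\min_j\nu_j\cdot k>0$ and $N=\mu\cdot k\ge1$, set $k_i=1$ for
$i\notin\Lambda$, and consider
\[
(t_n(s),y_n(s))=\pi\bigl(s^{k_1}x_1^n,\ s^{k_2}x_2^n\bigr),\qquad0\le s\le1.
\]
This arc joins the origin to $Q_n$. For $0<s\le1$ we have $t_n(s)>0$ and,
uniformly in $s$ and in large $n$,
\[
\frac{s\,t_n'(s)}{t_n(s)}=N+O(|x_1^n|+|x_2^n|),\qquad
\Bigl|\frac{s\,y_n'(s)}{y_n(s)}\Bigr|\le C,\qquad
\widetilde G(t_n(s),y_n(s))\le C\widetilde G(Q_n)s^\eta.
\]
For large $n$ the arc, apart from its initial point, thus lies in $R$. It is the
graph of a function $w_n$ with $|w_n'|\le C|w_n|/t$. By \eqref{GG},
\[
E(w_n;[0,t_n(1)])\le C\int_0^{t_n(1)}\bigl(\widetilde G(t,w_n(t))+t\bigr)
\frac{dt}t\le C\widetilde G(Q_n)\int_0^1s^{\eta-1}ds+Ct_n(1)\longrightarrow0.
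\]
Fix $n$ so large that the arc followed by the segment $Q_nP_n$ is the graph of a
function $\bar w$ with $E(\bar w;I)<\eps/2$, where $I$ is its domain.

\emph{Step 4. Truncation.}
Since $t_n(s)$ is $s^N$ times a positive analytic function, $\bar w$ is a
convergent power series in $t^{1/N}$ near zero. It satisfies \eqref{power}.
Choose an integer $K\ge N$ with $Kr_j\ge N\beta_j$ for all $j$. On a small
interval $[0,\delta]$, keep the terms of degree less than $K$ in $t^{1/N}$ and
add $c_\delta t^{K/N}$, with $c_\delta$ chosen to preserve the value at
$\delta$. The numbers $c_\delta$ are bounded as $\delta\to0$. The new function
differs from $\bar w$ by $O(t^{K/N})$, so it satisfies \eqref{power} uniformly
in $\delta$. Its energy on $[0,\delta]$ therefore tends to zero with $\delta$.
On the rest of $I$ the function $\bar w$ is piecewise $C^1$, and we replace it
by a sufficiently fine inscribed polygon.
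\end{proof}

\begin{theorem}[Density of Puiseux polygons]\label{thm:dense}
Assume (H1) and (H2), and let $u$ be admissible with $\cL[u]<\infty$. For every
$\eps>0$ there is a Puiseux polygon $w$, whose branch points are critical times
of $u$, such that
\[
w(a)=u(a),\qquad w(b)=u(b),\qquad\|w-u\|_\infty<\eps,\qquad
|\cL[w]-\cL[u]|<\eps.
\]
\end{theorem}

\begin{proof}
We use an argument with perfect sets that is familiar from the theory of the
Denjoy integral (see \cite{Gor}). Call a compact interval $I\subset[a,b]$
\emph{good} if the conclusion holds on $I$, for the functional $\cL(\cdot\,;I)$
and every $\eps$. A union of two adjacent good intervals is good. Let $S$ be the
closed set of points every neighbourhood of which contains an interval that is
not good. By compactness, a compact interval that misses $S$ is good. So it is
enough to prove that $S$ is empty. Suppose that it is not.

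\emph{Step 1. $S$ has no isolated points.}
Let the interior of $I$ miss $S$. Next to each end of $I$ we can replace $u$, on
an arbitrarily short interval, by a function of arbitrarily small energy. We use
Lemma~\ref{lem:arc} if that end is critical, and Lemma~\ref{lem:chord} if it is
not. What remains of $I$ misses $S$ and is good. Hence $I$ is good. Now every
interval close to an isolated point of $S$ would be a union of at most two such
intervals, contrary to the definition of $S$.

\emph{Step 2. Some open interval $J$ meets $S$ and $J\cap S$ contains no
critical time.}
The order of $f_j$ at $(t,u(t))$ is an upper semicontinuous function of $t$ with
values in $\{0,1,\dots,\infty\}$. On any nonempty set, it takes its least value
on a relatively open subset. Using this for $j=1,\dots,m$ in turn, we find a
nonempty relatively open subset of $S$ on which all the orders are constant. By
Lemma~\ref{lem:crit}, the critical times in this subset lie in a finite union of
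discrete sets. A discrete subset of $S$ is nowhere dense in $S$ by Step~1, and
so is a finite union of them. This gives $J$.

\emph{Step 3. Every compact interval $I\subset J\cap[a,b]$ is good.}
Fix $\eps>0$. Let $\mathcal N$ be the null set outside which $u$ is
differentiable and $t\mapsto\cL(u;[a,t])$ has derivative $L(t,u(t),u'(t),e)$.
For each integer $k\ge1$ choose a relatively open set $O_k\supset\mathcal N$
with $E(u;O_k)\le\eps2^{-k}/k$. For $t\in I$ choose $\delta(t)\in\,]0,\eps[$ so
that every interval $I'\subset I$ with end-point $t$ and length less than
$\delta(t)$ has the following property.
\begin{enumerate}
\item[(i)] If $t\notin S$, then $I'$ misses $S$, and so it is good.
\item[(ii)] If $t\in S\setminus\mathcal N$, then
$|\cL(\ell_{I'};I')-\cL(u;I')|\le\eps|I'|$.
\item[(iii)] If $t\in S\cap\mathcal N$, then $I'\subset O_k$ and
$E(\ell_{I'};I')\le kE(u;I')$, for an integer $k=k(t)$.
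\end{enumerate}
Property (ii) follows from the continuity of $L$, and (iii) from Step~2 and
Lemma~\ref{lem:chord}.

Divide $I$ as in Lemma~\ref{lem:cousin}. On the intervals of type (i) take
approximations with total error less than $\eps$. On the others take the chords,
which are within $C\eps^\kappa$ of $u$. The intervals of type (ii) change the
functional by at most $\eps|I|$. For those of type (iii),
\[
\sum\bigl(E(\ell_{I'};I')+E(u;I')\bigr)\le\sum_{k\ge1}(k+1)E(u;O_k)\le2\eps,
\]
so by (H2) they change it by at most $C\eps$. Hence $I$ is good.

Step~3 shows that $J$ misses $S$, which contradicts Step~2.
\end{proof}

\begin{corollary}
Under (H1) and (H2), the infimum in \eqref{P} equals the infimum over admissible
continuous semialgebraic functions. If some minimizer has no critical time, it
also equals the infimum over admissible Lipschitz functions.
\end{corollary}

\subsection{The classical limit}

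The energy of a chord involves $L$ along the whole chord. A quantum functional
evaluates $L$ at one point per cell, and we can keep that point on the graph of
a Puiseux polygon. The following estimate exploits this difference.

\begin{lemma}\label{lem:cell}
Let $w$ be a Puiseux polygon with $E(w;[a,b])<\infty$, and let $d(x)$ be the
distance from $x$ to its branch points ($d=1$ if there are none). There are $C$
and $\gamma\in[0,1[$ with the following property. For every sufficiently short
interval $[s,t]$, the inequality
\begin{equation}\label{cell}
\Phi\Bigl(\xi,w(\xi),\frac{w(t)-w(s)}{t-s}\Bigr)\le C\,d(x)^{-\gamma}
\qquad\text{for almost all }x\in[s,t]
\end{equation}
holds for at least one $\xi\in\{s,t\}$. It holds for both if $]s,t[$ contains no
branch point.
\end{lemma}

\begin{proof}
Away from the branch points the left side is bounded. So we work near a branch
point, placed at $0$. Lemma~\ref{lem:power} applies on both sides of it. Choose
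$\gamma\in[0,1[$ with $\beta_j+p_j(\alpha-1)\ge-\gamma$ for all the exponents
that occur.

Let $0\le s<t$. The mean of $x^{\alpha-1}$ over $[s,t]$ is at most its mean over
$[0,t]$, so the slope is at most $Ct^{\alpha-1}$ in modulus. At both ends
$|f_j|^{r_j}\le Ct^{\beta_j}$. The left side of \eqref{cell} is thus at most
$Ct^{-\gamma}\le Cd(x)^{-\gamma}$. The case $s<t\le0$ is symmetric.

Let $s<0<t$. By symmetry assume that $|w(t)-w(0)|\ge|w(s)-w(0)|$, and take
$\xi=t$. With the exponents of the right-hand side of $0$, the slope is at most
$Ct^\alpha/(t-s)\le C(t-s)^{\alpha-1}$ in modulus, and
$|f_j(t,w(t))|^{r_j}\le C(t-s)^{\beta_j}$. The left side of \eqref{cell} is at
most $C(t-s)^{-\gamma}\le Cd(x)^{-\gamma}$.
\end{proof}

\begin{theorem}[Classical limit of the quantum problem]\label{thm:limit}
Assume (H1) and (H2). Let $(\T_n)$ be a fine sequence of lattices, and write
$\cL_n=\cL_{\T_n}$. Then problems \eqref{P} and \eqref{PT} have minimizers, and
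the following statements hold.
\begin{enumerate}
\item Every sequence of admissible lattice functions with
$\sup\cL_n[y_n]<\infty$ has a uniformly convergent subsequence. The limit $u$ of
any such subsequence is admissible and absolutely continuous, and
$\cL[u]\le\liminf\cL_n[y_n]$ along it.
\item Let $u$ be admissible with $\cL[u]<\infty$, and let each critical time of
$u$ belong to $\T_n$ for all large $n$. Then there are lattice functions $y_n$,
with the end values of $u$, such that $y_n\to u$ uniformly and
$\cL_n[y_n]\to\cL[u]$.
\item If some minimizer of \eqref{P} satisfies the hypothesis of statement~2,
then
\[
\lim_{n\to\infty}\min\cL_n=\min\cL,
\]
and every sequence of minimizers of $\cL_n$ has a subsequence that converges
uniformly to a minimizer of \eqref{P}.
\end{enumerate}
\end{theorem}

\begin{proof}
Admissible affine functions have finite energy in both problems. By (H1), a
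bound on $\cL[y]$ or on $\cL_n[y]$ bounds $\int|y'|^p$ and one end value. It
therefore bounds $y$ in $W^{1,p}$, uniformly in $n$; for lattice functions we
use the continuity at $\omega_0$. A bounded sequence in $W^{1,p}$ has a
subsequence that converges weakly and uniformly. Existence follows from
Theorem~\ref{thm:lsc} for \eqref{P}, and from Fatou's lemma for \eqref{PT}.

To prove statement~1, write
\[
\cL_n[y_n]=\int_a^bL\bigl(\xi_n(x),\eta_n(x),y_n'(x),y_n(a),y_n(b)\bigr)\,dx,
\]
where $(\xi_n,\eta_n)=(t,y_n(\sigma(t)))$ on the cell between $t$ and
$\sigma(t)$. Along the subsequence $(\xi_n(x),\eta_n(x))\to(x,u(x))$ uniformly,
and Theorem~\ref{thm:lsc} applies.

By Theorem~\ref{thm:dense} and a diagonal argument, it suffices to prove
statement~2 with $u$ replaced by a Puiseux polygon $w$ of finite energy whose
branch points lie in $\T_n$ for large $n$. Let $y_n=w$ at $a$ and $b$, and
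\[
y_n(\sigma(t))=w(t),\qquad t\in\T_n.
\]
This is a lattice function, and $y_n\to w$ uniformly. Put
$\theta(t)=h(\sigma(t))/h(t)$. Then $Dy_n(\sigma(t))=Dw(t)/\theta(t)$, and
\[
\cL_n[y_n]=\sum_{t\in\{a,b\}}h(t)L(t,w(t),0,e)
+\sum_{t\in\T_n}h(t)\,\theta(t)\,
L\Bigl(\sigma(t),w(\sigma(t)),\frac{Dw(t)}{\theta(t)},e\Bigr).
\]
The first sum tends to zero. The second is the integral of a function that is
constant on each cell. Since $\theta\to1$ uniformly, this function converges to
$L(x,w(x),w'(x),e)$ almost everywhere. No cell contains a branch point, so by
(H2) and Lemma~\ref{lem:cell} its modulus is at most $C(1+d(x)^{-\gamma})$.
Dominated convergence gives $\cL_n[y_n]\to\cL[w]$.

Finally, in the situation of statement~3, statement~2 gives
$\limsup\min\cL_n\le\min\cL$. Statement~1, applied to subsequences of
minimizers, gives the opposite inequality for the lower limit and the
convergence of minimizers.
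\end{proof}

In particular, $\cL_n$ $\Gamma$-converges to $\cL$, for uniform convergence of
admissible functions, if the lattices contain all possible critical times. For
polynomial coefficients that do not depend on $e$, these form a finite set.
By Lemma~\ref{lem:crit} and Remark~\ref{rem:fine}, every Lagrangian satisfying
(H1) and (H2) admits fine sequences to which statement~3 applies. A Hahn
lattice always contains $a$, $\omega_0$ and $b$, which gives the next result.

\begin{corollary}\label{cor:hahn}
Assume (H1) and (H2). Let $\omega_0\in[a,b]$, and suppose that some minimizer of
\eqref{P} has no critical time outside $\{a,\omega_0,b\}$. Then, as $q\to1$ with
$\omega=(1-q)\omega_0$, the minimum of \eqref{hahn} tends to the minimum of
\eqref{P}, and the minimizers subconverge uniformly to minimizers of \eqref{P}.
\end{corollary}

\begin{remark}
The competitors in \cite{MM} belong to the class $\mathcal Y^1$, in which $y$
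and $D_{q,\omega}[y]$ are bounded and continuous at $\omega_0$. If $\omega_0$ is
not a critical time of the minimizer in Corollary~\ref{cor:hahn}, the infimum
over $\mathcal Y^1$ has the same limit. Indeed, $w$ is then Lipschitz near
$\omega_0$ and can be made constant near $\omega_0$ at arbitrarily small cost.
The functions $y_n$ built above then belong to $\mathcal Y^1$.
\end{remark}

\subsection{A two-sided functional}

One need not locate the critical times if, on each cell, one may choose between
the forward and the backward evaluation of the Lagrangian. Define
\[
\cL^\pm_\T[y]=\sum_{t\in\T}h(t)\min_{\xi\in\{t,\sigma(t)\}}
L\bigl(\xi,y(\xi),Dy(t),e\bigr).
\]

\begin{theorem}[Unconditional convergence]\label{thm:two}
Assume (H1) and (H2), and let $(\T_n)$ be any sequence of lattices with
$\sup h\to0$. Then $\cL^\pm_{\T_n}$ has an admissible minimizer, and the three
statements of Theorem~\ref{thm:limit} hold for $\cL^\pm_{\T_n}$ with no
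hypothesis on the critical times. In particular,
$\min\cL^\pm_{\T_n}\to\min\cL$.
\end{theorem}

\begin{proof}
Existence and statement~1 are proved as before. Now $(\xi_n,\eta_n)$ equals
$(\xi,y_n(\xi))$ on each cell, where $\xi$ is an end at which the minimum is
attained. For statement~2, let $w$ be any Puiseux polygon of finite energy and
take $y_n=w$ on $\T_n$. Then $\cL^\pm_{\T_n}[y_n]$ is the integral of a function
that is constant on each cell and converges to $L(x,w(x),w'(x),e)$ almost
everywhere. It is bounded below by (H1). It is bounded above by
$C(1+d(x)^{-\gamma})$, because \eqref{cell} holds for at least one end of every
cell. We conclude by dominated convergence and Theorem~\ref{thm:dense}.
Statement~3 follows from the other two.
\end{proof}

\begin{remark}
This proof applies without change to finite partitions of $[a,b]$ whose mesh
tends to zero. By the last assertion of Lemma~\ref{lem:cell}, it also applies to
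Euler's sums
\[
\sum_k(t_{k+1}-t_k)\,L\Bigl(t_k,y_k,\frac{y_{k+1}-y_k}{t_{k+1}-t_k},e\Bigr),
\]
provided each critical time is eventually a point of the partition.
\end{remark}

\section{Illustrative examples and applications}\label{sec:ex}

The lower bounds in this section follow Mani\`a's method \cite{Man}. For
$\lambda\ge0$ and $N>\lambda+1$, H\"older's inequality gives
\begin{equation}\label{mania}
\int_0^\tau|y'|\,dt\le C\,\tau^{1-(\lambda+1)/N}
\Bigl(\int_0^\tau t^\lambda|y'|^N\,dt\Bigr)^{1/N}.
\end{equation}
We begin with a free end-point problem of the kind considered in \cite{MM}.

\begin{example}\label{ex:trans}
On $[0,1]$ let $y(0)=0$, leave $z=y(1)$ free, and take
\[
L=v^2+\bigl[K(t^2-y^3)^2+t^8+(z-1)^2\bigr]v^{20}+K(z-1)^2+(z-1),
\]
a variant of the integrands of \cite{BM}. For every $K\ge1$ we have
$\cL[t^{2/3}]<2$.

Let $y\in W^{1,20}$ be admissible, so that $y=o(t^{2/3})$ at zero. If $z<1/2$,
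then $\cL[y]\ge K/4-1/2$. Otherwise there is a first $\tau\in\,]0,1]$ with
$y(\tau)=\frac12\tau^{2/3}$. On $]0,\tau[$ we have $t^2-y^3\ge\frac78t^2$, and
\eqref{mania} with $\lambda=4$, $N=20$ yields $\cL[y]+1\ge cK$. Fix $K$ so large
that $\cL\ge3$ on $W^{1,20}$. The problem then has a Lavrentiev gap.

The only possible critical time is $t=0$. By Corollary~\ref{cor:hahn}, for every
$\omega_0\in[0,1]$ the Hahn minima converge to $\min\cL<2$, and the Hahn
minimizers subconverge to singular minimizers.

Take $\omega_0=1$. The Hahn minimizers satisfy the transversality condition of
\cite{MM},
\begin{equation}\label{trans}
\partial_vL\big|_{t=1}=-\int_0^1\partial_zL\;d_{q,\omega}t,
\end{equation}
where $Dy(1)$ is the limit of $Dy$ along the lattice. To see this, put
$t_k=\sigma^k(0)$ and $h_k=h(t_k)$, and let a subscript $k$ on $L$ denote
evaluation at $(t_k,y(t_{k+1}),Dy(t_k),z)$. Since $t_k^8\ge t_1^8$ for $k\ge1$,
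the series $\sum h_k|Dy(t_k)|^{20}$ converges. We may therefore add a constant
to $y$ on $\T\cap[t_{k+1},1]$ and differentiate term by term. The result is
\[
\partial_vL_k+\sum_{i\ge k}h_i\,\partial_yL_i+\sum_{i\ge0}h_i\,\partial_zL_i=0.
\]
Thus $\partial_vL_k$ converges. So does $Dy(t_k)$, because $\partial_v^2L\ge2$,
and \eqref{trans} follows.

However, no classical minimizer $u$ satisfies the classical form of
\eqref{trans}. A function of finite energy with $z\ne1$ belongs to $W^{1,20}$,
so $u(1)=1$ and $\partial_zL=1$ along $u$. Moreover $u\le1$, since otherwise
$\min\{u,1\}$ would have less energy. The classical condition reads
$2u'(1)+20u'(1)^{19}=-1$. It requires $u'(1)<0$, which is impossible.
\end{example}

Next we show that the hypothesis on critical times cannot be removed from
Theorem~\ref{thm:limit}.

\begin{example}\label{ex:miss}
On $[-1,1]$, with $y(\pm1)=\pm1$, let $f=t^2+y^3$, $g=t^4-y^5$ and
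\[
L=v^2+f^2v^{20}+(fg)^2v^{70},\qquad
u(t)=\begin{cases}-|t|^{2/3},&t\le0,\\ t^{4/5},&t\ge0.\end{cases}
\]
Along $u$ we have $f=0$ for $t\le0$, while $g=0$ and $f^2(u')^{20}\le4$ for
$t>0$. Thus $m=\cL[u]<\infty$. Away from the origin the curves $f=0$ and $g=0$
are disjoint, smooth and nowhere vertical, so the only possible critical time
is $0$.

Take $\omega=1-q$, so that the lattice points are $t_k=1-2q^k$ and $\omega_0=1$.
Let $q=2^{-1/(n+1/2)}$ and $h=1-q$. The cells near $0$ have length comparable to
$h$, and $t_n\sim-h/2$, $t_{n+1}\sim h/2$. We claim that
\begin{equation}\label{blow}
\cL_n[y_n]\to\infty\qquad\text{whenever }y_n\to u\text{ uniformly}.
\end{equation}
Suppose that the energies are bounded along a subsequence. Put
$z_k=y_n(t_{k+1})$. The $k$th term of $\cL_n$ evaluates $L$ at the point
$(t_k,z_k)$, with slope $(z_k-z_{k-1})/h(t_k)$. Since $|t_k|\ge ch$ for all $k$,
inequality \eqref{mania} also holds for sums over lattice points with
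$|t_k|\le\tau\le1/2$.

First let $l=l(n)$ be any indices with $0<t_l\to0$ and $z_l\ge0$. Let $i<l$ be
the last index with $z_i<-\frac12|t_i|^{2/3}$. By uniform convergence it exists,
and $t_i\to0$. For $i<k\le l$ we have $f(t_k,z_k)\ge\frac78t_k^2$. Hence
\[
\tfrac12|t_i|^{2/3}\le z_l-z_i\le C\max\{|t_i|,t_l\}^{3/4}.
\]
For large $n$ the maximum must be $t_l$, and $|t_i|\ge ch$ gives
\begin{equation}\label{late}
t_l\ge c\,h^{8/9}.
\end{equation}
In particular $z_{n+1}<0$ for large $n$.

Now let $l>n$ be the first index with $z_l\ge\frac12t_l^{4/5}$. Then $t_l\to0$,
so \eqref{late} holds. As $f(t_l,z_l)\ge t_l^2$, the $l$th term of the energy
gives
\[
z_l-z_{l-1}\le Ch^{19/20}t_l^{-1/5}=o(t_l^{4/5}).
\]
Therefore $z_l\le\frac34t_l^{4/5}$ for large $n$. Let $i<l$ now be the last
index with $z_i<0$; then $i\ge n+1$. For $i<k\le l$ we have
$0\le z_k\le\frac34t_k^{4/5}$, and so $(fg)^2\ge ct_k^{12}$. Inequality
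\eqref{mania} with $\lambda=12$ and $N=70$ yields
$\frac12t_l^{4/5}\le Ct_l^{57/70}$. This is false for small $t_l$, and
\eqref{blow} is proved.

The failure can be transferred to the minima. The argument above applies to any
subsequence, so there is $\delta>0$ such that, for large $n$, $\cL_n[y]\ge m+2$
whenever $\|y-u\|_\infty\le\delta$. The admissible functions with
$\int(y')^2\le m+2$ and $\|y-u\|_\infty\ge\delta$ form a compact subset
$\mathcal K$ of $C[-1,1]$ that does not contain $u$. Choose $K$ large, and then
a polynomial $P$ close to $u$, so that
\[
K\int_{-1}^1(u-P)^2\,dt\le1,\qquad
K\int_{-1}^1(y-P)^2\,dt\ge m+3\quad\text{for }y\in\mathcal K.
\]
Add $K(y-P(t))^2$ to $L$. The quantum sums of this term converge to its integral
uniformly on $\mathcal K$. The new classical minimum is at most $m+1$, whereas
the new Hahn minima are at least $m+2$ for $q=2^{-1/(n+1/2)}$ and large $n$. On
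the other hand, for $q=2^{-1/n}$ the lattice contains $0$, and the Hahn minima
converge to the classical minimum by Theorem~\ref{thm:limit}. For this
polynomial Lagrangian the Hahn minima therefore have no limit as $q\to1$.
\end{example}

The last example shows that no finite degree of smoothness suffices in
Theorem~\ref{thm:dense}.

\begin{example}
Given $k$, choose an irrational $\alpha\in\,]1/2,1[$, an odd $M$ with
$\alpha M>k$, and an even $N$ with $N(1-\alpha)>2\alpha M+1$. On $[0,1]$ let
\[
L=v^2+(t^{\alpha M}-y^M)^2v^N,\qquad u(t)=t^\alpha.
\]
The coefficients are of class $C^k$, and $\cL[u]<\infty$.

Let $w$ be a Puiseux polygon with the end values of $u$. Near zero, either $w=0$
or $|w|\asymp t^r$ with $r>0$ rational. If $r<\alpha$, the integrand is at least
$ct^{2rM-N(1-r)}$ near zero, which is not integrable. So $w=o(t^\alpha)$ whenever
$\cL[w]<\infty$. Let $\tau$ be the first positive time at which
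$w(\tau)=\frac12\tau^\alpha$. By \eqref{mania} with $\lambda=2\alpha M$,
\[
\cL[w]\ge c\,\tau^{2\alpha M+1-N(1-\alpha)}.
\]
If $w\to u$ uniformly, then $\tau\to0$, and so $\cL[w]\to\infty$.
\end{example}

\section{Conclusions}\label{sec:con}

For convex coercive Lagrangians that are polynomial in the derivative and smooth
in $(t,y)$, finitely many algebraic arcs suffice to approach the absolute
minimum to any accuracy. The Hahn functional can follow these arcs when their
branch points lie on the lattice, and the two-sided functional can always follow
them. This gives explicit conditions for the classical limit anticipated in
\cite{MM}, and they cover minimizers that no Lipschitz function approaches in
energy. Example~\ref{ex:trans} shows that the limit concerns minima and
minimizers, and need not extend to the transversality conditions.

Three questions remain open. Our condition on critical times is sufficient and
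cannot be omitted, but we have not determined all the possible limits when a
critical time is missed. We have no rate of convergence. Finally,
Lemmas~\ref{lem:crit} and~\ref{lem:chord} use the fact that $y$ is scalar, and
systems will require another argument.

\end{document}
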